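# Lifted Treewidth: A Counting Operator and Completeness Results for Arbitrary Factor Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Completeness results for lifted inference concern classes of first-order models. They do not apply to a model outside the class, or to one whose symmetries are not visible in its syntax. This paper proves a completeness result for individual ground models. We define the *lifted treewidth* $w$ of a factor graph like ordinary treewidth, except that instantiations are counted up to automorphisms of the conditioned model. These automorphisms may form any group, but they permute variables and not values. Our main result is an algorithm that receives only the factor graph, of size $N$, and computes its partition function and single-variable marginals with $N^{O(w)}$ arithmetic operations and graph isomorphism tests. It therefore takes quasi-polynomial time whenever $w$ is polylogarithmic. We also show that inversion and one new counting operator suffice, at a polynomial loss in the exponent, and that the transitivity model on $n$ objects has lifted treewidth $\Omega(n)$.

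## 1 Introduction

Exact probabilistic inference can profit from independence and from symmetry. The theory of independence is well developed. Treewidth governs both variable elimination and search with caching [6, 7], and a decomposition of optimal width $w$ can be found from the graph alone in time $N^{O(w)}$ [2].

Lifted inference uses both resources, and its theory has grown one model class at a time. Van den Broeck [23] proved that weighted first-order model counting is complete for 2-logvar models. Taghipour et al. [21] proved the same for lifted variable elimination (LVE), after adding an operator called group inversion. They also called for an account of lifted algorithms comparable to the propositional one. Larger classes followed [12, 13], as did a width for first-order decomposition trees [20].

All of these results read their symmetries from a first-order description. For ground models, tractability is known for suitably exchangeable distributions [17], and Holtzen et al. [11] gave an algorithm whose cost is governed by the number of orbits of complete assignments. They point out that this number is exponential even for simple 2-logvar models, and they leave the combination of symmetry with independence to future work. Model counters that cache components up to isomorphism [22] do combine the two, but they branch heuristically.

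The obstacle is the choice of decomposition. Without symmetry, one can afford to condition only on small sets, and small sets can be enumerated. With symmetry, an affordable set may contain half of the variables. The group that makes it affordable may be one of many subgroups, and it may appear only after other variables have been conditioned on.

We overcome this obstacle and make three contributions.

1. **Completeness for individual models.** We define lifted treewidth, which covers elimination and search modulo arbitrary automorphism groups. Our main result is that a single algorithm solves every model of lifted treewidth $w$ with $N^{O(w)}$ arithmetic operations and isomorphism tests. It is given no parfactors, groups or decomposition. The key is a theorem on permutation groups: up to symmetry, only $N^{O(k)}$ sets can be conditioned on with at most $2^k$ inequivalent cases.
2. **A sufficient set of operators.** Conditioning modulo any group can be simulated, with quasi-polynomial overhead, by an extension of counting that we call *group counting*.
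3. **A limit on lifting.** If each variable has at most $\Delta$ neighbors, the model has a balanced separator of size $O(\Delta w)$. This gives an unconditional lower bound on the lifted treewidth of transitivity.

Throughout, a symmetry is a permutation of variables that preserves all factors of the current subproblem. We do not treat permutations of values, or symmetries of only some of the factors.

Sections 2 and 3 set up models and lifted treewidth. Section 4 presents the operator, and Section 5 shows how to find the sets to condition on. Section 6 contains the completeness results, and Section 7 concludes.

## 2 Representation

Following [21], we write *randvar* for random variable and *logvar* for logical variable. Logarithms have base 2.

A *model* $F$ has a nonempty finite set $V(F)$ of randvars and a multiset of factors. The range of a randvar $v$ is $\{1,\dots,q_v\}$, with $2\le q_v\le q$. A *factor* is a table of non-negative rationals, indexed by the assignments to a set of randvars called its *scope*. The partition function $Z(F)$ is the sum, over all assignments, of the product of the factors. Evidence is included as 0/1 factors, and a parfactor model stands for its grounding. We write $N\ge2$ for the length of the input, with all ranges and tables written out.

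Two randvars are *adjacent* if they share a scope. The connected components of this graph, each with its factors, are the *components* of the model. Given a model $X$ and an assignment $a$ to $S\subseteq V(X)$, we obtain $X|a$ by substituting $a$ into the tables. Scopes lose the randvars of $S$ and no others. The product of the factors with empty scope is $\mathrm{const}(X|a)$.

An *isomorphism* between two models is a range-preserving bijection of their randvars that carries one multiset of factors to the other. The automorphisms of $X$ form a group $\mathrm{Aut}(X)$, as in [5, 11]. To *stabilize* a set means to map it onto itself.

An *operation* is an elementary step on numbers of $N^{O(1)}$ bits, or an isomorphism test between two models of size at most $N$ with colored randvars. Such a test reduces to colored graph isomorphism. Take a node for each randvar, each factor, each randvar–value pair (colored by the value) and each table row (colored by its entry), and join them by incidence. By Babai's theorem [3], an operation takes time $2^{(\log N)^{O(1)}}$. By giving randvars individual colors one at a time, polynomially many tests also yield an explicit isomorphism, as well as the orbits, order and generators of a color-preserving automorphism group.

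## 3 Lifted Elimination and Search

A *step* is a pair $(X,S)$, where $X$ is a connected model and $\emptyset\ne S\subseteq V(X)$. The stabilizer of $S$ in $\mathrm{Aut}(X)$ acts on the assignments to $S$. Let $K(X,S)$ be its number of orbits. With one representative $a$ per orbit,

$$Z(X)=\sum_a |\mathrm{orbit}(a)|\cdot \mathrm{const}(X|a)\prod_{Y\text{ a component of }X|a} Z(Y). \tag{1}$$

The components of $X|a$, over all assignments $a$, are the *children* of the step. The product in (1) is the principle behind inversion and group inversion: independent parts are summed separately, and isomorphic parts only once. The sum extends counting to arbitrary groups.

Subsets of $S$ correspond to assignments with values in $\{1,2\}$. The stabilizer therefore has at most $K(X,S)$ orbits on the subsets of $S$. In particular,

$$K(X,S)\ge |S|+1\ge2. \tag{2}$$

In recursive conditioning [6], a subproblem is charged for the instantiations of its context and of its cutset. We charge for the same instantiations, up to symmetry.

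**Definition 1 (Lifted treewidth).** A *context* of a model $X$ is a chain $X_0,\dots,X_h=X$ in which $X_0$ is a component of $F$ and each $X_{i+1}$ is a child of a step $(X_i,S_i)$. Its cost is $\sum_{i<h}\log K(X_i,S_i)$.

A *plan* for $F$ is a set of models, each with a context and a step, such that every component of $F$ and every child of one of these steps is isomorphic to a member of the set. The *width* of the plan is the maximum, over its members $X$ with step $(X,S)$, of

$$\text{cost of the context of }X\;+\;\log K(X,S).$$

The *lifted treewidth* $\mathrm{ltw}(F)$ is the least width of a plan for $F$.

Evaluating (1) from small members to large ones is elimination. Evaluating it recursively, with a cache up to isomorphism, is search. A plan may be arbitrarily deep, because the context of a member need not be the path on which the search reaches it. Its steps may depend on the values assigned earlier.

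**Example.** Consider $\phi(\mathit{Smokes}(X),\mathit{Friend}(X,Y),\mathit{Friend}(Y,X),\mathit{Smokes}(Y))\mid X\ne Y$, with $n$ objects and binary ranges. The treewidth is at least $n-1$, and complete assignments fall into $2^{\Omega(n^2)}$ orbits. The step on all $\mathit{Smokes}$ randvars has $K=n+1$, and each child has two randvars. Hence $\mathrm{ltw}\le\log(n+1)+2$. $\Box$

The definition covers both families of algorithms, as the next proposition shows. Its proof is in Appendix E.

**Proposition 1.**

- **(a) Ground elimination.** If $F$ has treewidth $\mathrm{tw}$, then $\mathrm{ltw}(F)\le(\mathrm{tw}+1)\log q$.
- **(b) Elimination with one table entry per orbit.** Suppose that each node of a rooted tree decomposition has a subgroup of $\mathrm{Aut}(F)$ that stabilizes its bag and its separator to the parent, and has at most $2^k$ orbits on the assignments to the bag. Then $\mathrm{ltw}(F)\le2k+2\log N$.
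- **(c) Search.** If a recursive application of (1) has $\prod K\le2^k$ along every path, then $\mathrm{ltw}(F)\le k$. If it chooses $S$ from $V(X)$ alone, reuses no results and evaluates $T$ terms in total, then $\mathrm{ltw}(F)\le\log^2T$.

## 4 A New Operator: Group Counting

Equation (1) admits every permutation group, whereas LVE only counts. We show that a modest extension of counting closes the gap.

### 4.1 Counting

Suppose that $t$ tuples of randvars can be permuted freely. Counting conversion on a joint atom [1, 16] replaces the sum over their values by a sum over histograms, weighted by multinomial coefficients.

### 4.2 Group Counting: Principle

A tuple may have symmetries of its own. As in group inversion, we describe them by a finite permutation group $\Lambda$, which here acts on the positions of a tuple. We call the $\Lambda$-orbits of tuple values *types*. A fully symmetric tuple of $b$ binary randvars has $2^b$ values but only $b+1$ types, so it pays to count types. The symmetries of different tuples may be coupled, however.

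**Example.** Take $t$ pairs of binary randvars. Let the group permute the pairs, and swap the members of any even number of pairs. The values $(1,2)$ and $(2,1)$ form one type. If all pairs have this type, the parity of the number of values $(2,1)$ is invariant. One histogram thus covers two orbits. $\Box$

The remedy is to keep the exact value of one tuple per type.

### 4.3 The Group Counting Operator

**In- and output.** The input is a step $(X,S)$ and a *scheme*. A scheme partitions $S$ into a set $E$ and some *families*. Each family consists of $t$ tuples of length $b$ and has a group $\Lambda\le\mathrm{Sym}(b)$, where $t$, $b$ and $\Lambda$ depend on the family. The output expresses $Z(X)$ as a weighted sum of terms $Z(X|a)$.

**Preconditions.** For each family, the following permutations of $S$, which fix all other randvars of $S$, must extend to automorphisms of $X$:

- **(i)** every even permutation of the tuples, applied position by position;
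- **(ii)** for every $\lambda\in\Lambda$ and any two tuples, $\lambda$ on one tuple together with $\lambda^{-1}$ on the other.

In addition, **(iii)** $t$ must exceed the number of types.

**Operator.**

1. *Count.* Choose an assignment to $E$ and, for each family, a histogram $(n_c)$ over its types $c$.
2. *Choose witnesses.* For each type $c$ with $n_c>0$, choose a value in $c$, its *witness*.
3. *Assign.* Fill the tuples type by type. The first $n_c-1$ tuples of type $c$ receive a fixed representative of $c$, and the last receives the witness. This defines $a$.
4. *Weight.* Sum $Z(X|a)$ over all choices, with the following factor for each family:
$$\frac{t!}{\prod_c n_c!}\prod_{c:\,n_c>0}|c|^{\,n_c-1}.$$

When $\Lambda$ is trivial, this is ordinary counting.

**Theorem 1.** *(a) Group counting returns $Z(X)$. (b) Every step with $K(X,S)=2^k$ has a scheme that produces $q^{O(k^3)}$ terms.*

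Appendix B contains the proof. Part (b) is a finite, quantitative counterpart of the classification of infinite permutation groups with polynomial profile by Falque and Thiéry [10].

## 5 Extension for Finding Steps

We now turn to the choice of $S$. Let $\Gamma$ be any permutation group on a set $V$ with $|V|\le N$.

**Runs and codes.** A *run* for $\Gamma$ is a sequence $B_1,\dots,B_t$ of disjoint nonempty subsets of $V$ with the following property. For every $i$, some element of $\Gamma$ stabilizes each of $B_1,\dots,B_{i-1}$ and maps $B_i$ to $B_t$. The *weight* of the run is $|B_t|$, whatever its length. A single set is always a run.

A *code* for $S$ is a list of runs whose sets partition $S$. Each must be a run for the subgroup of $\Gamma$ that stabilizes every set of the earlier runs. The weight of the code is the sum of their weights.

**Example.** Let $\mathrm{Sym}(n)$ act on the randvars $\mathit{Friend}(x,y)$. The star $\mathit{Friend}(1,2),\mathit{Friend}(1,3),\dots$ and the matching $\mathit{Friend}(1,2),\mathit{Friend}(3,4),\dots$ are both runs of weight 1. $\Box$

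**Theorem 2.** *Let $p\ge1$ and let $S\subseteq V$ be nonempty.*

*(a) The sets with a code of weight at most $p$ fall into $N^{O(p)}$ orbits of $\Gamma$. If $\Gamma=\mathrm{Aut}(X)$ for a model $X$ of size at most $N$, a list that meets all these orbits can be computed with $N^{O(p)}$ operations.*

*(b) If the stabilizer of $S$ has at most $2^k$ orbits on the subsets of $S$, then $S$ has a code of weight at most $c_0k$, where $c_0$ is an absolute constant.*

The sets in (b) therefore fall into $N^{O(k)}$ orbits, however large they are. Even the trivial group has $\binom{|V|}{k}$ such orbits.

*Proof of (a).* The argument adapts the tree of end-homogeneous sequences of Erdős and Rado [9]. Fix a linear order on the subsets of $V$, and let $B_1,\dots,B_t$ be a run.

Choose $\gamma_1\in\Gamma$ that maps $B_1$ to the least set $C_1$ in its orbit. In general, let $\Gamma_i$ be the subgroup that stabilizes each of $C_1,\dots,C_{i-1}$. Choose $\gamma_i\in\Gamma_i$ that maps $\gamma_{i-1}\cdots\gamma_1B_i$ to the least set $C_i$ in its $\Gamma_i$-orbit. Then $\gamma_t\cdots\gamma_1$ maps every $B_i$ to $C_i$, so $C_1,\dots,C_t$ is again a run.

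It follows that $C_i$ is the least set in the $\Gamma_i$-orbit of $C_t$. By induction on $i$, **the whole sequence is determined by its last set and its length.**

For a code, normalize the runs one after another, each within the subgroup that stabilizes the sets already normalized. The result is determined by at most $p$ lengths and by last sets of total size at most $p$. This leaves $N^{O(p)}$ possibilities.

To compute the list, decode every possibility and discard it if two of its sets overlap. Each $C_i$ is found by testing the at most $N^p$ subsets of the right size, with the earlier sets marked by colors. $\Box$

Part (b) is proved in Appendix C.

## 6 Completeness Results

Completeness for a class [21, 23] asks for polynomial time on every model of the class. Here we compare an algorithm with the best plan for each input.

**Definition 2 (Instance-completeness).** An algorithm is *instance-complete* if, given only a model $F$, it computes $Z(F)$ in time $2^{(\mathrm{ltw}(F)+\log N)^{O(1)}}$.

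### 6.1 Main Result: Completeness for Arbitrary Models

**Theorem 3.** *There is an algorithm that, given only a model $F$ of size $N$ and lifted treewidth $w$, computes $Z(F)$ with $N^{O(w)}$ operations, and hence in time $N^{O(w)}\,2^{(\log N)^{O(1)}}$. If $Z(F)>0$, it computes all single-randvar marginals within the same bound. In particular, it is instance-complete.*

*Proof.* The *price* of a step $(X,S)$ is the least integer $p\ge1$ such that $K(X,S)\le N^p$ and $S$ has a code of weight at most $p$ for $\mathrm{Aut}(X)$. Isomorphic steps have the same price. By Theorem 2(b) and (2), the price is $O(\log K(X,S))$.

*Step 1 (expand one model).* Given $X$ and $p$, compute the list of Theorem 2(a). For each listed set $S$, generate the orbits of assignments by breadth-first search, as in [11]: change one value of a known representative, and keep the result if isomorphism tests show that its orbit is new. This reaches every orbit. Abandon $S$ if more than $N^p$ orbits appear.

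Otherwise, *record* the step with its representatives and their children. Compute the orbit sizes as quotients of group orders. We call this procedure *expanding $X$ at price $p$*. It takes $N^{O(p)}$ operations, and it records an isomorphic copy of every step on $X$ of price at most $p$.

*Step 2 (collect subproblems).* Fix a budget $\beta$. Let $R_0$ be the set of components of $F$. For $j=1,\dots,\beta$, expand each member of $R_{j-p}$ at price $p$, for $p=1,\dots,j$. Let $R_j$ consist of $R_{j-1}$ and the recorded children.

Isomorphisms carry steps to steps and children to children. By induction along a context, a model with a context of total price $j\le\beta$ is therefore isomorphic to a member of $R_j$.

*Step 3 (evaluate).* Process $R_\beta$ by increasing number of randvars. At each size, first use (1) to solve every model that has a recorded step whose children are all solved. Then copy the results to isomorphic models. Every value obtained is correct. If some component of $F$ remains unsolved, start again with budget $\beta+1$. The first budget is 1.

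*Step 4 (termination).* Take a plan of width $w$. For each member, the context and the step have total price $O(w)$. Let $\beta$ be the largest such total. By Step 2, each member has an isomorphic copy in $R_\beta$ on which a copy of its step is recorded. The children of that step are isomorphic to smaller members of the plan. By induction on size, every model in $R_\beta$ that is isomorphic to a member is solved. The algorithm thus stops with $\beta=O(w)$.

*Complexity.* All subproblems have size at most $N$. For a constant $c$,
$$|R_j|\le|R_{j-1}|+\sum_{p=1}^jN^{cp}\,|R_{j-p}|,$$
which gives $|R_\beta|=N^{O(\beta)}$. Expansion and evaluation then take $N^{O(\beta)}$ operations. The numbers involved are group orders, orbit sizes and partial sums of products of input entries, so they have $N^{O(1)}$ bits.

*Marginals.* For a step $(X,S)$, let $\mu_a(v,x)$ be the total weight of the assignments that extend $a$ and give $v$ the value $x$. For a representative $a$, it follows from the partition functions and unnormalized marginals of the children. If $h\in\mathrm{Aut}(X)$ stabilizes $S$, then $\mu_{ha}(v,x)=\mu_a(h^{-1}v,x)$. The orbit of $a$ therefore contributes its size times the average of $\mu_a(\cdot,x)$ over the orbit of $v$ under this stabilizer. Step 3 can carry these values along. $\Box$

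**Corollary 1.** *A plan of width at most $2w$ can be found with $N^{O(w)}$ operations. It can be evaluated by group counting and inversion alone, with $N^{O(w)}q^{O(w^3)}$ operations.*

*Proof.* Run the algorithm with the price $\lceil\log K\rceil$, which is at most $2\log K$. To expand at price $p$, list codes of weight at most $c_0p$ and keep the steps with $K\le2^p$. The models solved by their own recorded steps form a plan of width at most $2w$. Apply Theorem 1 to its steps, finding the schemes as described at the end of Appendix B. $\Box$

### 6.2 Importance of the Result

By Proposition 1, the algorithm competes at once with every elimination order that stores tables modulo automorphisms of the model, and with every lifted search along a fixed decomposition that reuses no results. If any of these has quasi-polynomial cost, so does the algorithm. By Corollary 1, no further operator that merely carries out steps of a plan can make more families of models quasi-polynomially solvable.

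On the classical liftable models, isomorphism testing is the only source of superpolynomial time.

**Corollary 2.** *Let $F$ be the grounding of a fixed parfactor model over domains of size at most $n$. Suppose that some search takes boundedly many steps on each path, and that each step conditions on the remaining instances of boundedly many atoms with at most one logvar each. Then $\mathrm{ltw}(F)=O(\log n)$, and the algorithm of Theorem 3 uses $n^{O(1)}$ operations.*

The hypothesis holds for both classes of [21], namely 2-logvar models and models with at most one logvar per atom (Appendix E). The algorithm solves them without seeing their parfactors.

Our last result limits what symmetry can achieve.

**Theorem 4.** *Suppose that every randvar of $F$ has at most $\Delta\ge1$ neighbors. Then one can delete $O(\Delta\cdot\mathrm{ltw}(F))$ randvars so that no remaining component has more than $|V(F)|/2$ randvars. In particular, for every potential $\phi$, the transitivity model*
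$$\phi(\mathit{Like}(X,Y),\mathit{Like}(Y,Z),\mathit{Like}(X,Z))$$
*on $n$ objects has lifted treewidth $\Omega(n)$.*

Appendix D contains the proof. Taghipour et al. [21] singled out this model as an open case. The bound needs no complexity assumption, but it concerns plans and not arbitrary algorithms.

## 7 Conclusion

Symmetry and independence can be combined in one width parameter, and a near-optimal decomposition can be found from the ground model with $N^{O(w)}$ operations. Inversion and a single counting operator suffice to evaluate it.

Two questions remain. First, can the bound be improved to $2^{O(w)}N^{O(1)}$ operations? Second, can the requirement of a cheap context be dropped? A cached search may visit few subproblems even though some of them have only expensive contexts, and our results do not cover that case.

## Appendix

### A Groups with Few Orbits

We use three published facts.

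- A primitive group of degree $m$ that does not contain $\mathrm{Alt}(m)$ has order less than $50m^{\sqrt m}$ [15]. This rests on the classification of finite simple groups. Fix $m_0\ge16$ such that this bound is at most $2^{m/2}$ for all $m>m_0$.
- *Scott's lemma* [18]. Let a subgroup of a direct product of nonabelian finite simple groups project onto every factor. Then it is a direct product of full diagonal subgroups, one for each class of a partition of the factors.
- For $m>6$, every automorphism of $\mathrm{Alt}(m)$ is conjugation by an element of $\mathrm{Sym}(m)$ [8].

A group *involves* $\mathrm{Alt}(m)$ if one of its subgroups has $\mathrm{Alt}(m)$ as a quotient. Let $m\ge5$. If a group involves $\mathrm{Alt}(m)$, then for every normal subgroup, either that subgroup or the quotient does. Hence direct and wreath products of symmetric groups of degree less than $m$ do not involve $\mathrm{Alt}(m)$.

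Babai and Pyber [4] showed that a group with few orbits on subsets has a large alternating composition factor. The first lemma is a variant of their theorem, with a similar counting proof, that also locates the alternating group.

**Lemma 1.** *Let $H$ be transitive on $O$, with $2^k$ orbits on subsets. Then either $|O|\le8m_0k$, or $O$ has an invariant partition into blocks, grouped invariantly into families of $m>m_0$ blocks, such that*

- *$|O|\le8mk$, and*
- *the subgroup stabilizing every family induces at least $\mathrm{Alt}(m)$ on the blocks of each family.*

*Proof.* Take a maximal chain $P_0,\dots,P_\ell$ of invariant partitions, from the singletons to $\{O\}$. Let $P_i$ have $u_i$ parts of size $b_i$. Each is a union of $m_i=b_i/b_{i-1}$ parts of $P_{i-1}$, its *subparts*. By maximality, the stabilizer of a part acts primitively on its subparts.

Let $Q_i$ be the normal subgroup of this primitive group that is induced by the kernel of $H$ on $P_i$. Let $M$ be the maximum of $m_0$ and of those $m_i$ for which $Q_i\ge\mathrm{Alt}(m_i)$. It suffices to show that $|O|\le8Mk$.

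If $m_i>M$, then $Q_i$ is trivial or lies in a primitive group that does not contain $\mathrm{Alt}(m_i)$. In either case $|Q_i|\le2^{m_i/2}$. If $m_i\le M$, then $|Q_i|\le m_i!$. So $|Q_i|\le M^{m_i-1}$ for all $i$. The group $H_i$ induced on $P_i$ satisfies $|H_{i-1}|\le|H_i|\,|Q_i|^{u_i}$. Since $u_i(m_i-1)=u_{i-1}-u_i$, we obtain $|H_i|\le M^{u_i}$.

As $k\ge1$, we may assume $|O|\ge2M$. Let $i$ be least with $b_i\ge2M$.

*Case $m_i>M$.* Count the unions of parts of $P_{i-1}$. Using $\log M\le m_i/4$,
$$k\ge u_{i-1}-\log|H_{i-1}|\ge u_i\Big(m_i-\frac{m_i}{2}-\log M\Big)\ge\frac{u_{i-1}}4\ge\frac{|O|}{8M}.$$

*Case $m_i\le M$.* Let $\mu\le\nu$ be the numbers $m_i$ and $b_{i-1}$ in increasing order. Then $\mu\nu=b_i\ge2M$ and $\nu\le2M$. A subset of $O$ colors each part of $P_i$ by the multiset of its intersection sizes with the subparts. The number of colors is
$$r=\binom{\mu+\nu}{\mu}=\prod_{j=1}^{\mu}\frac{\nu+j}{j}\ge\nu\,2^{\mu-1}\ge M\,\frac{2^\mu}{\mu}\ge M\,2^{\mu/3}.$$
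Every coloring occurs, so $2^k\ge r^{u_i}/|H_i|\ge2^{u_i\mu/3}$. Thus $k\ge|O|/(3\nu)\ge|O|/(6M)$. $\Box$

**Lemma 2.** *Let $H\le\mathrm{Sym}(S)$ have at most $2^k$ orbits on subsets. Then $S$ splits into invariant sets $S_0,S_1,\dots,S_s$, with $|S_0|\le8m_0k$. For $i\ge1$, the set $S_i$ is invariantly partitioned into $u_i$ families of $m_i>m_0$ blocks of size $b_i$. Writing $J_i$ for the kernel of $H$ on these blocks and $G_i=H/J_i$, we have:*

1. *$\sum_iu_ib_i\le8k$.*
2. *$G_i$ has the normal subgroup $D_i=\mathrm{Alt}(m_i)^{u_i}$, which acts independently on the families. Every nontrivial normal subgroup of $G_i$ contains $D_i$.*
3. *The kernels $J_i$ are distinct.*

*Proof.* For each orbit $O$ of $H$, let $2^{k_O}$ be the number of orbits on subsets of $O$. Subsets of different orbits can be chosen independently, so $\sum_Ok_O\le k$. Put the orbits that satisfy the first alternative of Lemma 1 into $S_0$.

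Consider any other orbit $O$. Take the group induced on its blocks by the subgroup that stabilizes every family, and let $D$ be the derived subgroup of that group. Then $D$ is a subgroup of a power of $\mathrm{Alt}(m)$ that projects onto every factor, and $H$ normalizes it. By Scott's lemma, $D$ is a product of diagonal copies of $\mathrm{Alt}(m)$. Since $m>6$, each copy acts in the same way on all of its families, up to renaming the blocks.

Merge blocks that have the same stabilizer in $D$. The resulting partition is invariant. Its $D$-orbits are the new families. Each has $m$ blocks, and $D$ acts on them as independent alternating groups.

As $H$ permutes these families transitively, $D$ is a minimal normal subgroup of the group induced on the new blocks. Its centralizer there is trivial, because distinct blocks have distinct stabilizers in $D$. A normal subgroup that does not contain $D$ meets it trivially and hence centralizes it. This proves property 2.

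If two orbits have the same kernel, they have the same group $G_i$ and the same unique minimal normal subgroup $D_i$. Equality of stabilizers in $D_i$ then matches their blocks bijectively and equivariantly. Merge the matched blocks. Repeating this gives property 3 and preserves property 2.

Finally, $\sum_iu_ib_i$ is the sum of $|O|/m$ over the orbits outside $S_0$, which is at most $8k$. $\Box$

We will use the following consequence of property 2.

> $(\ast)$ If several normal subgroups of $H$ each have a nontrivial image in $G_i$, then the image of their intersection contains $D_i$.

For two subgroups $A$ and $B$, this holds because $[A,B]\le A\cap B$ and $[D_i,D_i]=D_i$. The general case follows by induction.

### B Proof of Theorem 1

**Correctness.** The function $a\mapsto Z(X|a)$ is invariant under the permutations (i) and (ii). These act on one family at a time, so we may treat the families separately.

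A histogram arises from $t!/\prod_cn_c!$ sequences of types. By (iii), some type is repeated, so each sequence can be sorted by an even permutation. All these sequences therefore contribute the same sum.

In the sorted sequence, fix the values of the first $n_c-1$ tuples of type $c$. Applying (ii) to each of them together with the last tuple turns them into the representative. The last tuple undergoes an element of $\Lambda$ that does not depend on its value, and this element permutes $c$. The sum over the last tuple is thus the same for all $|c|^{n_c-1}$ choices. This proves (a).

For (b), let $H$ be the group induced on $S$ by its stabilizer in $\mathrm{Aut}(X)$, and apply Lemma 2. Put $T=8m_0k^2$. Call $S_i$ *long* if $m_i>T$. Let $E_0$ be the union of $S_0$ and the sets $S_i$ that are not long, so that $|E_0|=O(k^3)$.

**Elements of small support.** Fix a long set $S_i$. The group induced on $E_0$ embeds in a product of wreath products of symmetric groups of degree at most $T$. It does not involve $\mathrm{Alt}(m_i)$, so the pointwise stabilizer of $E_0$ has a nontrivial image in $G_i$.

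The same holds for $J_j$ whenever $S_j$ is another long set. Otherwise $J_j$ is properly contained in $J_i$, and $G_i$ is a quotient of $G_j/D_j$. That group embeds in $\mathrm{Sym}(2)\wr\mathrm{Sym}(u_j)$ with $u_j\le8k$, so it does not involve $\mathrm{Alt}(m_i)$.

Let $W$ be any set of $\tau=\lfloor8k\rfloor+1$ blocks in one family of $S_i$. Let $H'$ consist of the elements that fix $E_0$ pointwise and stabilize all blocks of long sets outside $W$. By $(\ast)$, $H'$ induces at least $\mathrm{Alt}(W)$.

Outside $W$, the group $H'$ acts within blocks of size less than $\tau$, so this action does not involve $\mathrm{Alt}(\tau)$. Its kernel therefore induces a nontrivial normal subgroup on $W$, which must contain $\mathrm{Alt}(W)$. Hence *every even permutation of $W$ is induced by an element of $H$ that moves no point outside the blocks of $W$.*

**Precondition (i).** The family has $m=m_i>2\tau$ blocks. Choose two sets $W,W'$ as above that share exactly one block $B$. Choose $g$ supported on $W$ and $h$ supported on $W'$, both moving $B$ to another block. We now use the classical commutator construction of a 3-cycle [8].

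Let $\rho$ be the involution that exchanges $x$ and $gx$ for each $x\in B$. It agrees with $g$ on the support of $h$, so
$$ghg^{-1}h^{-1}=\rho\,(h\rho h^{-1}).$$
The second factor exchanges $hx$ and $gx$. The commutator $\sigma$ is therefore a product of 3-cycles on the sets $\{x,gx,hx\}$. Number the blocks so that $\sigma$ maps $B_1\to B_2\to B_3\to B_1$.

For each $j\ge3$, conjugate $\sigma$ by an element that fixes $B_1\cup B_2$ pointwise and maps $B_3$ to $B_j$. Such an element exists by the statement on small supports. Call the result $\sigma_j$, with $\sigma_3=\sigma$. Order $B_1$ arbitrarily, and transport the order to $B_2$ by $\sigma$ and to $B_j$ by $\sigma_j^2$. The blocks are now tuples, and $\sigma_j$ is the 3-cycle $(1\;2\;j)$ of tuples, applied position by position. These 3-cycles generate all even permutations.

**Precondition (ii).** Let $H^*$ be the pointwise stabilizer of $B_1\cup B_2$ in $H$. Let $\Lambda$ be the group induced on the positions of $B_3$ by the stabilizer of $B_3$ in $H^*$. If $h\in H^*$ induces $\lambda$, then $h\sigma h^{-1}\sigma^{-1}$ acts as $\lambda$ on $B_3$, as $\lambda^{-1}$ on $B_1$, and trivially elsewhere. Conjugating by even permutations of the tuples gives (ii) for any two tuples.

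**Precondition (iii) and the number of terms.** Move $B_1$ and $B_2$ into $E$, which leaves $t=m-2$ tuples. The group $H^*$ permutes them. If an element of $H^*$ maps one tuple to another, its permutation of positions lies in $\Lambda$. To see this, compose it on both sides with even permutations of tuples that fix $B_1$ and $B_2$, so that it stabilizes $B_3$. Thus $H^*$ preserves the histogram of types.

By (2), the index of $H^*$ is at most $|S|^{2b_i}\le2^{16k^2}$. So $H^*$ has at most $2^{17k^2}$ orbits on assignments. If there are $r$ types, the number of histograms satisfies
$$2^{\min(t,\,r-1)}\le\binom{t+r-1}{r-1}\le2^{17k^2}.$$
Since $t>18k^2$, we get $r\le17k^2+1<t$, which is (iii).

Let $E$ consist of $E_0$ and the two blocks removed from each long family. It has $q^{O(k^3)}$ assignments. There are at most $8k$ families, each with at most $2^{17k^2}$ histograms. Their tuple lengths sum to at most $8k$, so there are $q^{O(k^3)}$ choices of witnesses. This proves (b). $\Box$

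Given $k$ and generators of $H$, the construction needs only block systems, kernels, derived subgroups and pointwise stabilizers in explicit actions. All of these are computable in polynomial time [19]. The types are found by listing the at most $q^{8k}$ values of a tuple.

### C Proof of Theorem 2(b)

Apply Lemma 2 to the group $H$ induced on $S$ by its stabilizer in $\Gamma$. Number the sets so that $|J_1|\ge|J_2|\ge\cdots$. The kernels are distinct, so $J_j\not\le J_i$ for $j<i$. By $(\ast)$, the subgroup that stabilizes all blocks of $S_1,\dots,S_{i-1}$ induces at least $D_i$ on the blocks of $S_i$.

List the families of $S_1$, then those of $S_2$, and so on. For each family $B_1,\dots,B_m$, the subgroup that stabilizes all earlier blocks induces at least $\mathrm{Alt}(m)$ on it. This group is $(m-2)$-transitive, so $B_1,\dots,B_{m-1}$ is a run. Add $B_m$ as a run of length one. At the end, add $S_0$ as a run of length one if it is nonempty.

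Every element of $H$ comes from $\Gamma$, so this is a code for $\Gamma$. Its weight is
$$2\sum_iu_ib_i+|S_0|\le(16+8m_0)k.\qquad\Box$$

### D Proof of Theorem 4

**The size of a step.** Let $(X,S)$ be a step on a subproblem of $F$, with $K(X,S)=2^k$, and let $v_1\in S$. We use an observation of Luks [14]. Order $V(X)$ as $v_1,v_2,\dots$ so that each later randvar has an earlier neighbor. The automorphisms that fix $v_1$ and all neighbors of $v_1,\dots,v_j$ also fix $v_{j+1}$. They permute its at most $\Delta$ neighbors, and the kernel of that action is the next group in the chain. The chain ends in the trivial group. So the stabilizer of $v_1$ does not involve $\mathrm{Alt}(m)$ for any $m>\max(\Delta,4)$.

The automorphisms that fix $v_1$ and stabilize $S$ have at most $|S|\,2^k\le2^{2k}$ orbits on the subsets of $S$. Apply Lemma 2 to them. Every $m_i$ is at most $\Delta$, and hence
$$|S|\le16(m_0+\Delta)\log K(X,S). \tag{3}$$

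**The separator.** Call a model *large* if it has more than $|V(F)|/2$ randvars. If $F$ has no large component, delete nothing. Otherwise, let $X$ be a large member of an optimal plan with as few randvars as possible. Let $U$ be the union of the sets used in its context and in its step. By (3), $|U|=O(\Delta\cdot\mathrm{ltw}(F))$.

A component that remains after deleting $U$ is either disjoint from $X$ or has the randvars of a child of $X$. In the first case it is not large, because $X$ is. In the second case it is not large, because the child is isomorphic to a smaller member of the plan.

**Transitivity.** Arrange the randvars $\mathit{Like}(x,y)$ in an $n\times n$ array. Each has at most $4n$ neighbors, and any two in the same row or column are adjacent.

Call a row *light* if fewer than $n/2$ of its entries lie in $U$. Any two light rows have surviving entries in a common column, so all surviving entries of light rows are connected. The other rows have at most $2|U|$ entries in total. Some component therefore has at least $n^2-3|U|$ randvars. This forces $|U|\ge n^2/6$, and so $\mathrm{ltw}=\Omega(n)$. $\Box$

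### E Transformation from Existing Methods to Plans

**Proof of Proposition 1(a) and (b).** Start from the components of $F$, and build the plan recursively. For a subproblem $Y$, take the highest node whose bag $B$ meets $V(Y)$. Use the step $(Y,B\cap V(Y))$, and add all its children. Let $P$ be the separator from this node to its parent, which is empty at the root.

The set $P$ is disjoint from $V(Y)$. By induction, it contains all neighbors of $V(Y)$ in $F$. Indeed, the neighbors of a child lie in $B$. Each also occurs in a bag at or below the child's node, and hence in that node's separator.

So $Y$ is a component of $F|a$ for some assignment $a$ to $P$. It has a context of at most one step, which conditions on the part of $P$ in the relevant component of $F$. Context and step together cost at most $|B|\log q$, which proves (a).

For (b), the group of the node has at most $2^k$ orbits on the assignments to $P$. Its stabilizer of $a$ has at most $2^k$ orbits on the assignments to $B\setminus P$. In each case we pass to the stabilizer of one component, which has index at most $N$. Context and step therefore each cost at most $k+\log N$. $\Box$

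**Proof of Proposition 1(c).** Take the visited subproblems as members and the search paths as contexts. This proves the first claim.

For the second, all branches of a step have children on the same sets of randvars, and these children receive the same sets $S$. By (2), a path with $h$ steps then forces at least $2^h$ terms. So $h\le\log T$, and each step has $K\le T$. $\Box$

**Proof of Corollary 2.** Along each path, we maintain a partition of the objects into boundedly many cells, such that all permutations within cells preserve the current subproblem. Initially the cells respect the domains, and each named constant is a singleton. When passing to a component, make the objects in one of its randvars singletons. Before a step, do the same for the constants in its atoms.

For each object $x$ in a non-singleton cell, the randvars of $S$ that mention $x$ form a tuple of bounded length. The tuples of one cell, if nonempty, can be permuted freely, so they form a run. Only boundedly many randvars of $S$ remain. Thus $S$ has a code of bounded weight. Moreover, $K(X,S)$ is at most the number of combinations of histograms, which is $(|S|+1)^{O(1)}$. After the step, split each cell according to the values of its tuples.

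Every path therefore has cost $O(\log n)$ and bounded total price. The algorithm stops at a bounded budget, and $N=n^{O(1)}$.

For the two classes of [21], first condition on all randvars that mention at most one unnamed object. If each atom has at most one logvar, nothing remains. In a 2-logvar model, remaining randvars are adjacent only if they mention the same two unnamed objects. The components then have bounded size, and one more step finishes each of them. $\Box$
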